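# Fisher-Rao Gradient Flow: Mixing Times and Cutoff in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher-Rao gradient flows of $f$-divergences converge at exponential rates that do not depend on the target distribution. A rate, however, does not say when convergence begins. This paper determines how the total variation mixing time of these flows depends on the dimension $d$, and whether mixing is abrupt. Our setting includes product measures and well-conditioned log-concave targets. We bound the mixing time by an explicit integral of $f'$, and prove a matching lower bound under a growth condition at the origin. The order is $1$ for the Hellinger divergence, $\log d$ for the Kullback–Leibler divergence, $\sqrt d$ for the $\chi^2$ divergence, and $d$ for the triangular discrimination. Under a mild monotonicity assumption, a flow with diverging mixing time fails to have cutoff if and only if $f'(0+)$ is finite and $\int^\infty \mathrm dx/(xf'(x)\sqrt{\log x})<\infty$. When $f'(0+)$ is finite, we also identify the limit profile and the shape of the density during the transition.

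## 1. Introduction

A common strategy for sampling a positive density $\rho^*\propto e^{-V}$ on $\mathbb R^d$ is to design an evolution $\rho_t$ that carries a simple density $\rho_0$ to $\rho^*$. In Bayesian inference and statistical physics $d$ is large. Two questions then matter as much as the asymptotic rate: how long must the evolution run, and does the error fall gradually or all at once? Both have been studied in depth for the Langevin dynamics. We ask them here for Fisher-Rao gradient flows, where the answers turn out to be governed by the choice of energy functional.

### 1.1. Langevin dynamics: Mixing times and cutoff

For $\epsilon\in(0,1)$, the **mixing time** is
$$t_{\rm mix}(\epsilon)=\inf\{t\ge0:\mathrm{TV}(\rho_t,\rho^*)\le\epsilon\},\qquad \mathrm{TV}(\rho,\rho^*)=\tfrac12\int|\rho-\rho^*|\,\mathrm d\theta .$$
A sequence of evolutions indexed by $d$ has **cutoff** [5] if $t_{\rm mix}(1-\epsilon)/t_{\rm mix}(\epsilon)\to1$ for all $\epsilon\in(0,\frac12)$.

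Consider the Langevin dynamics in a convex potential, started at a point. Salez [14] proved that cutoff occurs whenever the product of the spectral gap and the mixing time diverges. This hypothesis is called the product condition.

### 1.2. Mixing of Fisher-Rao gradient flows

Throughout, $f\in C^2(0,\infty)$ satisfies $f''>0$ and $f(1)=f'(1)=0$. The Fisher-Rao gradient flow of $D_f[\rho\Vert\rho^*]=\int\rho^*f(\rho/\rho^*)\,\mathrm d\theta$ is
$$\partial_t\rho_t=-\rho_t\Bigl(f'\bigl(\tfrac{\rho_t}{\rho^*}\bigr)-\mathbb E_{\rho_t}\bigl[f'\bigl(\tfrac{\rho_t}{\rho^*}\bigr)\bigr]\Bigr).\tag{1.1}$$
Carrillo, Chen, Huang, Huang and Wei [2, Section 5] proved a dual gradient dominance inequality, which yields
$$\chi^2[\rho^*\Vert\rho_t]\le e^{-\alpha_ft}\,\chi^2[\rho^*\Vert\rho_0]\tag{1.2}$$
with $\alpha_f>0$ depending only on $f$.

For product measures the prefactor in (1.2) is exponential in $d$, or infinite. Hence (1.2) gives at best $t_{\rm mix}=O(d)$. Since $\alpha_f$ does not depend on $d$, the product condition also suggests that cutoff should occur whenever $t_{\rm mix}\to\infty$. We will see that the bound $O(d)$ is often far from the truth, and that the prediction of cutoff can fail.

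The flow of the Kullback–Leibler (KL) divergence preserves product measures and can be analyzed directly. For general $f$, the product structure is lost and no solution formula is available.

### 1.3. Main results

We assume that $\log(\rho_0/\rho^*)$ has variance of order $d$ (Condition 2.3). Our first result expresses the mixing time through
$$\mathcal T_f(d)=\int_1^d\frac{\mathrm dr}{f'(e^{r^2/d})-f'(e^{-r})}.\tag{1.3}$$
The precise statement is Theorem 3.2, and Theorem 3.4 gives sharp constants in two regimes.

**Theorem 1.1 (informal).** *For every $f$, $t_{\rm mix}(\epsilon)=O(\mathcal T_f(d))$. Under a growth condition on $f'$ at $0$, and with no condition at infinity, $1+t_{\rm mix}(\epsilon)$ has exactly the order $\mathcal T_f(d)$.*

Our second result is a sufficient and necessary condition for cutoff; see Theorems 4.1 and 4.3.

**Theorem 1.2 (informal).** *Suppose that $x^2f''(x)$ is monotone for large $x$ and that the mixing time diverges. Then cutoff fails if and only if*
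$$f'(0+)>-\infty\qquad\text{and}\qquad I_f:=\int_e^\infty\frac{\mathrm dx}{x\,f'(x)\sqrt{\log x}}<\infty .$$

Our third result describes the transition itself; see Theorem 5.1. Let $Q$ be the upper tail function of the standard normal law, and define $z_\epsilon$ by $Q(z_\epsilon)=1-\epsilon$. Let $m$ and $\sigma^2$ be the mean and variance of $\log(\rho_0/\rho^*)$ under $\rho^*$.

**Theorem 1.3 (informal).** *Suppose that $f'(0+)$ is finite and that $\log(\rho_0/\rho^*)$ is asymptotically normal. During the transition, $\rho_t$ is close to $\rho^*$ conditioned on $\{\log(\rho_0/\rho^*)\ge m+\sigma z(t)\}$, where*
$$\sigma\dot z=f'(0+)-f'\bigl(1/Q(z)\bigr).$$

For product measures, these theorems give the following table.

| Energy | $f(x)$ | $t_{\rm mix}(\epsilon)$ | Cutoff |
|---|---|---|---|
| Hellinger | $(\sqrt x-1)^2$ | $O(1)$ | (bounded time) |
| KL | $x\log x-x+1$ | $\sim\frac12\log d$ | yes |
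| Jensen–Shannon | $x\log x-(x+1)\log\frac{x+1}2$ | $\sim\log d$ | yes |
| $\chi^2$ | $\frac12(x-1)^2$ | $\sim\sigma\int_{z_\epsilon}^\infty Q$, of order $\sqrt d$ | no |
| Triangular | $(x-1)^2/(x+1)$ | $\sim\frac14\mathrm{KL}[\rho^*\Vert\rho_0]$, of order $d$ | yes |

### 1.4. Related works

**1.4.1. Cutoff.** For Markov processes, general criteria based on curvature and varentropy are developed in [14] and the references there. A local form of the product condition is given in [13]. For nonlinear evolutions, cutoff has been proved for recombination dynamics [1] and, using Barenblatt solutions, for fast diffusion and porous medium equations [3].

**1.4.2. Fisher-Rao gradient flow.** The closest work is [2], which introduced the dual inequalities for general $f$ and observed that every divergence decreases along (1.1). Our Lemma 2.1 applies that computation to hockey-stick divergences. Mielke and Zhu [12] determined the gradient dominance constants for power functions.

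The KL flow is studied in [7, 10, 11] and the $\chi^2$ flow in [9, 11]. The main convergence theorems of [10, 11] assume $\rho_0\ge e^{-M}\rho^*$, which in our setting forces $M\gtrsim d$. The first row of the table follows from [2, 12], and the second follows from the explicit KL solution. We are not aware of earlier dimension-dependent lower bounds, cutoff criteria or limit profiles for general $f$.

The variance in Condition 2.3 is the Fisher information used to design tempering schedules [4]. Passing to the logarithm of the density and treating the nonlocal term as a multiplier is a familiar device in selection dynamics [6].

### 1.5. Organization of this paper

Section 2 reduces (1.1) to a scalar equation and collects the basic estimates. Sections 3, 4 and 5 treat mixing times, cutoff and limit profiles, respectively. Section 6 concludes, and the appendices contain auxiliary proofs.

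## 2. Fisher-Rao Gradient Flows in Logarithmic Coordinates

### 2.1. Reduction to a scalar equation

We write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\rho^*$. Set $u_t=\rho_t/\rho^*$, $v_t=\log u_t$, and
$$\phi(v)=f'(e^v),\qquad\psi(r)=-\phi(-r),\qquad\Psi(r)=\int_1^r\frac{\mathrm dx}{\psi(x)}.$$
The nonlocal term in (1.1) is $\lambda=\lambda_+-\lambda_-$, where $\lambda_\pm(t)=\mathbb E_{\rho_t}[\phi(v_t)^\pm]$.

A *solution* is a family of positive probability densities that is locally absolutely continuous in $t$ for a.e. $\theta$, has $\lambda_\pm\in L^1_{\rm loc}[0,\infty)$, and satisfies (1.1) a.e. Our results hold for every solution. For completeness, Appendix B constructs one when $v_0$ is bounded or $xf'(x)$ is bounded below. This covers every row of the table.

Let $X_t(y)$ solve
$$\dot X_t=\lambda(t)-\phi(X_t),\qquad X_0=y .$$
Then
$$v_t=X_t(v_0),\qquad\partial_yX_t(y)=\exp\Bigl(-\int_0^t\phi'(X_s(y))\,\mathrm ds\Bigr).\tag{2.1}$$
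In particular, $X_t$ is increasing and $1$-Lipschitz. Since $\mathbb Ee^{v_t}=1$, Markov's inequality gives
$$X_t(y)\le-\log\mathbb P(v_0\ge y)\qquad\text{for all }t\ge0.\tag{2.2}$$

Let $B=\sup_{r\ge0}e^{-r}\psi(r)$, so that $\lambda_-\le B$. Suppose that $\psi(R)>B$. At depth $x=-X_t\ge R$, a trajectory has speed at least $\psi(x)-B>0$. It therefore rises until it reaches $-R$ and stays above $-R$ afterwards. Changing variables in (2.1) gives
$$\partial_yX_t(y)\ge\frac{\psi(R)-B}{\psi(|y|)-B}\qquad\text{whenever }X_t(y)\le-R.\tag{2.3}$$

### 2.2. Hockey-stick divergences as the dual

For $b>0$, let $H_b(t)=\mathbb E(u_t-b)^+$. Then $H_1(t)=\mathrm{TV}(\rho_t,\rho^*)$. Unlike the reverse $\chi^2$ divergence, $H_b$ is at most $1$ in every dimension. Since $1-H_b=\mathbb E\min(u_t,b)$,
$$H_b(t)\ge1-e^{X_t(y)}-b\,\mathbb P(v_0>y)\qquad\text{for all }y.\tag{2.4}$$

**Lemma 2.1.** *Each $H_b$ is continuous and non-increasing. For $s\le t$,*
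$$\int_s^t\bigl(f'(b)-\lambda\bigr)\le\log\frac1{H_b(t)},\qquad\text{and}\qquad\int_0^{t_{\rm mix}(\epsilon)}\lambda_-\le\log\frac1\epsilon.\tag{2.5}$$

*Proof.* Let $q=\rho_t(u_t>b)$. By Fubini's theorem, $H_b$ is locally absolutely continuous, and
$$-\dot H_b=\mathrm{Cov}_{\rho_t}\bigl(f'(u_t),\mathbf 1_{u_t>b}\bigr)=(1-q)\,\mathbb E_{\rho_t}\bigl(f'(u_t)-f'(b)\bigr)^++q\,\mathbb E_{\rho_t}\bigl(f'(b)-f'(u_t)\bigr)^+.\tag{2.6}$$
Since $q\ge H_b$ and $H_b(0)\le1$, the integral of the last expectation over $[0,t]$ is at most $\log(1/H_b(t))$. That expectation is at least $(f'(b)-\lambda)^+$, and it equals $\lambda_-$ when $b=1$. ∎

The next lemma reduces mixing to the position of a single trajectory.

**Lemma 2.2.** *Let $\delta>0$. The time $T=t_{\rm mix}(\epsilon)$ is finite, and the following hold.*

*(a) If $\mathbb P(v_0>y)\le1-\epsilon-\delta$, then $X_T(y)\ge\log\delta$.*

*(b) If $\mathbb P(v_0<y)\le\epsilon-\delta$ and $X_{t_0}(y)\ge-R$ with $R\ge1$, then $T\le t_0+\Psi(R)+C(f,\epsilon,\delta)$.*

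*Proof.* We first prove (b). The function $Z=X_t(y)+\int_{t_0}^t\lambda_-$ satisfies $\dot Z\ge-\phi(Z)$. Hence $Z\ge-1$ for $t\ge t_0+\Psi(R)$.

Consider such a time $t$ with $t<T$. By (2.5), $e^{X_t(y)}\ge\epsilon/e$. Also $\mathbb P(u_t\le1)\ge H_1>\epsilon$, so $\mathbb P(u_t\le1,\,v_0\ge y)\ge\delta$. Therefore $\rho_t(u_t\le1)\ge\delta\epsilon/e$. Moreover,
$$\rho_t(u_t>1+\tfrac\epsilon2)\ge H_{1+\epsilon/2}\ge H_1-\tfrac\epsilon2\ge\tfrac\epsilon2.$$
Thus (2.6) gives $-\dot H_1\ge\frac{\delta\epsilon^2}{2e}f'(1+\frac\epsilon2)$, which proves (b).

Taking $t_0=0$ shows that $T<\infty$. Part (a) is (2.4) with $b=1$. ∎

### 2.3. The high-dimensional setting

We fix $f$ and consider one pair $(\rho_0,\rho^*)$ for each $d$. Let $\rho^{(s)}\propto\rho_0^s(\rho^*)^{1-s}$.

**Condition 2.3 (Extensive variance).** There is $A\ge1$, independent of $d$, such that
$$d/A\le\mathrm{Var}_{\rho^{(s)}}(v_0)\le Ad\qquad\text{for all }s\in[0,1].$$

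*Remark 2.4.* The condition holds for $\rho_0=\mu^{\otimes d}$ and $\rho^*=\nu^{\otimes d}$ if $\mu\ne\nu$ and $\log(\mu/\nu)\in L^2(\mu+\nu)$. The variance is then $d$ times a positive continuous function of $s$.

It also holds if $I\preceq\nabla^2V\preceq\ell I$, $\nabla V(0)=0$ and $\rho_0\propto e^{-\ell|\theta|^2}$, with $\ell$ fixed. See Appendix A. ◊

We assume Condition 2.3 from now on, except in Proposition 3.1, and take $d$ large. Constants $c,C>0$ may depend on $f$, $A$, $\epsilon$ and other fixed parameters, but never on $d$ or $t$. Put $K=8A^2$. The following standard bounds are proved in Appendix A.

**Lemma 2.5.** *We have $-m=\mathrm{KL}[\rho^*\Vert\rho_0]\in[\frac d{2A},\frac{Ad}2]$ and $\mathrm{KL}[\rho_0\Vert\rho^*]\le\frac{Ad}2$. Moreover,*
$$\mathbb P(v_0\ge m+r)\le e^{-r^2/(2Ad)}\quad\text{for }0\le r\le Ad,$$
$$\mathbb P(v_0\ge m+r)\ge e^{-K^2r^2/d}\quad\text{for }\sqrt d\le r\le d/K.$$

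Write $y_z=m+z\sigma$ and $p_z=\mathbb P(v_0\ge y_z)$. For fixed $z$, the lemma gives $p_z\ge c$. Hence $X_t(y_z)\le C$ by (2.2).

Given $\epsilon$, we always fix $L$ with $L^{-2}\le\frac12\min(\epsilon,1-\epsilon)$. By Chebyshev's inequality, Lemma 2.2(a) applies to $y_L$ and Lemma 2.2(b) applies to $y_{-L}$. This is so at both levels $\epsilon$ and $1-\epsilon$.

**Lemma 2.6.** *(a) If $K\sqrt d\le r\le2Ad$ and $X_t(m+r/2)\le-2$, then*
$$\lambda_+(t)\ge\tfrac12\,\phi\bigl(r^2/(K^2d)\bigr).$$
*For such $r$, the hypothesis holds in particular when $X_t(m)\le-r$.*

*(b) If $\phi(v)=O(v^\beta)$ as $v\to\infty$, with $\beta\in(0,1)$, then $\lambda(t)\le Cd^\beta$.*

*Proof.* (a) Let $p=\mathbb P(v_0>m+r/2)$. Each of the sets $\{v_0\le m+r/2\}$ and $\{v_0>m+r/2,\ u_t\le1/(4p)\}$ has $\rho_t$-mass at most $1/4$. So, with $\rho_t$-probability at least $1/2$,
$$v_t\ge\log\frac1{4p}\ge\frac{r^2}{8Ad}-2\ge\frac{r^2}{K^2d}.$$
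The last assertion holds because $X_t$ is $1$-Lipschitz.

(b) The quantity $\mathbb E_{\rho_t}v_t^+=H_1+\int_1^\infty H_b\,\mathrm db/b$ is non-increasing. Initially it is at most $\mathrm{KL}[\rho_0\Vert\rho^*]+1\le Cd$. Now apply Jensen's inequality. ∎

## 3. Mixing Time: Dependence on the Dimension

We first identify the flows whose mixing time is bounded regardless of the data. We then prove the general formula and compute sharp constants.

### 3.1. Uniformly bounded mixing times

**Proposition 3.1.** *The mixing time $t_{\rm mix}(\epsilon)$ is bounded over all $d$, $\rho_0$ and $\rho^*$, for every $\epsilon$, if and only if*
$$\int_0^{1/2}\frac{\mathrm dx}{x|f'(x)|}<\infty.\tag{G1}$$

*Proof.* Condition (G1) says that $\Psi(\infty)<\infty$. Sufficiency is therefore Lemma 2.2(b) with $t_0=0$.

For necessity, let $u_0=e^{-R}$ on a set of target mass $1/2$, and $u_0=2-e^{-R}$ elsewhere. By (2.2), $u_t\le2$, so $\lambda\le f'(2)$. Lemma 2.2(a) then gives
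$$t_{\rm mix}(1/4)\ge\int_2^R\frac{\mathrm dr}{f'(2)+\psi(r)}.$$
This is unbounded in $R$ if (G1) fails. ∎

### 3.2. The order of the mixing time

We introduce two further growth conditions at the origin:
$$xf''(x)\to\kappa\in(0,\infty)\quad\text{as }x\to0;\tag{G2}$$
$$\exists\,\gamma\in[0,1),\ C>0:\qquad\psi(s)\le C(s/r)^\gamma\psi(r)\quad\text{for }1\le r\le s.\tag{G3}$$
For $f''(x)=x^p$, conditions (G1), (G2) and (G3) correspond to $p<-1$, $p=-1$ and $p>-1$. Condition (G3) holds whenever $f'(0+)$ is finite.

**Theorem 3.2.** *For every $f$ and $\epsilon$, $t_{\rm mix}(\epsilon)\le C\,\mathcal T_f(d)$. If $f$ satisfies (G1), (G2) or (G3), then also $1+t_{\rm mix}(\epsilon)\ge c\,\mathcal T_f(d)$.*

*Proof.* Write $T=t_{\rm mix}(\epsilon)$ and $w(r)=\phi(r^2/d)+\psi(r)$. Then $w$ is increasing and $\mathcal T_f(d)=\int_1^d\mathrm dr/w(r)$.

Step 1 proves the upper bound, and Step 2 handles (G1) and (G2). Under (G3), we show that the trajectory $X_t(m)$ is held back at each scale $r$. The reason is that it trails $X_t(m+r)$, whose height is capped by (2.2).

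**Step 1: The upper bound.** Let $Z=X_t(m)+\int_0^t\lambda_-$, so that $\dot Z\ge\lambda_+-\phi(Z)$. While $Z=-r\le-K\sqrt d$, Lemma 2.6(a) gives $\dot Z\ge\frac12w(r/K)$. Hence $Z$ reaches $-K\sqrt d$ at a time $t_0\le2K\mathcal T_f(d)$.

If $t_0\ge T$, there is nothing more to prove. Otherwise (2.5) and the Lipschitz property give $X_{t_0}(y_{-L})\ge-C\sqrt d$. Lemma 2.2(b) then yields $T\le t_0+\Psi(C\sqrt d)+C$. Since $\Psi$ is concave and $w\le C\psi$ on $[1,\sqrt d]$, the last two terms are at most $C\Psi(\sqrt d)\le C\mathcal T_f(d)$.

**Step 2: The lower bound under (G1) or (G2).** Under (G1), $\mathcal T_f(d)\le\Psi(\infty)$ and the claim is trivial.

Under (G2), $\phi'(v)\to\kappa$ as $v\to-\infty$, so $\mathcal T_f(d)\le\Psi(d)\le C\log d$. Fix $\kappa_+>\kappa$ and let $G=X_t(y_{L+1})-X_t(y_L)$. Both trajectories stay below a constant, so $\dot G\ge-\kappa_+G-C$. We have $G(0)=\sigma$, while $G(T)\le C$ by Lemma 2.2(a). Therefore
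$$T\ge\frac{\log d}{2\kappa_+}-C.\tag{3.1}$$

**Step 3: Under (G3), gaps between trajectories persist.** The supremum defining $B$ is attained, so $B<\psi(\infty)$. Hence $\psi(r)-B\ge c\psi(r)$ for $r\ge\sqrt d$. Define the measure
$$\omega(\mathrm dx)=\frac{\psi(x)}{w(x)}\,\frac{\mathrm dx}x\le\frac{\mathrm dx}x.$$
Let $K\sqrt d\le r\le d/K$, so that $m+r\le-r$. Let $\tau_r$ be the time at which $X_t(m+r)=-r$, and put $g_r=X_{\tau_r}(m+r)-X_{\tau_r}(m)$. We claim that
$$g_r\ge c\,r\,(r/d)^\gamma\qquad\text{and}\qquad g_r\ge r\exp\Bigl(-C\,\omega\bigl([\tfrac r{2K},d]\bigr)\Bigr).\tag{3.2}$$

The first bound follows from (2.3) and (G3). For the second, take $y\in[m,m+r]$ and $t\le\tau_r$. Then $x=-X_t(y)$ lies in $[r,|m|]$, and $X_t(m)\le-x$. Lemma 2.6(a) gives $\dot X_t(y)\ge c\,w(x/K)$. By (2.1),
$$-\log\partial_yX_{\tau_r}(y)\le C\int_r^{|m|}\frac{\psi'(x)}{w(x/K)}\,\mathrm dx.$$
A dyadic block $[s,2s]$ contributes at most $\psi(2s)/w(s/K)$ to the integral. By (G3), this is at most $C\omega([\frac s{2K},\frac sK])$. Summing over the blocks and integrating in $y$ proves (3.2).

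**Step 4: Each scale costs time.** Since $\gamma<1$, the first bound in (3.2) lets us fix $c_0\in(0,1/K]$ such that
$$g_r\ge4K^2r^2/d\qquad\text{for }K\sqrt d\le r\le c_0d.$$
For such $r$, (2.2) and Lemma 2.5 give $X_t(m+r)\le K^2r^2/d\le g_r/4$ at all times. After $\tau_r$ we also have $X_t(m)\ge-2r$. The gap between the two trajectories then closes at speed at most
$$\phi(K^2r^2/d)+\psi(2r)\le w(Kr).$$
It therefore stays above $g_r/2$ for a time $g_r/(2w(Kr))$. Writing $D(t)=-X_t(m)$, we obtain
$$g_r/4\le D(t)\le2r\quad\text{on a time interval of length }\frac{g_r}{2w(Kr)}.\tag{3.3}$$

Let $N\ge K$ be a constant. Let $r_1$ be the smallest $r\ge N\sqrt d$ with $\omega([Kr,Kc_0d])\le1$. Since $\omega\le\mathrm dx/x$, we have $r_1\le c_0d/2$ and
$$\omega\bigl([\tfrac{r_1}{2K},d]\bigr)\le1+\log(2K/c_0).$$
By (3.2), $g_r\ge\eta r$ on $[r_1,c_0d]$, where $\eta>0$ does not depend on $N$.

Now fix $N$ so large that $D(t)\ge\eta N\sqrt d/4$ implies $X_t(y_L)\le-\sqrt d$. By (2.4), this in turn implies $t<T$. Integrating (3.3) against $\mathrm dr/r$ gives
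$$\int_{r_1}^{c_0d}\frac{\eta\,\mathrm dr}{2w(Kr)}\le\int_0^T\!\!\int_0^\infty\mathbf 1\Bigl\{\frac{D(t)}2\le r\le\frac{4D(t)}\eta\Bigr\}\frac{\mathrm dr}r\,\mathrm dt\le T\log\frac8\eta.$$
Thus $T\ge cJ$, where $J=\int_{x_1}^{x_2}\mathrm dx/w(x)$, $x_1=Kr_1$ and $x_2=Kc_0d\ge2x_1$.

**Step 5: The remaining scales contribute $O(J)$.** Since $w$ is increasing,
$$\int_{x_2}^d\frac{\mathrm dx}{w}\le\frac d{w(x_2)}\le CJ.$$
For the small scales, (G3) gives
$$\int_1^{x_1}\frac{\mathrm dx}w\le\Psi(x_1)\le\frac{Cx_1}{\psi(x_1)},\qquad J=\int_{x_1}^{x_2}\frac x{\psi(x)}\,\omega(\mathrm dx)\ge\frac{c\,x_1}{\psi(x_1)}\,\omega([x_1,x_2]).$$
If $r_1>N\sqrt d$, then $\omega([x_1,x_2])=1$ by minimality. Otherwise $x_1=KN\sqrt d$, so $w\le C\psi$ on $[x_1,2x_1]$ and $\omega([x_1,x_2])\ge c$. In both cases $\mathcal T_f(d)\le CJ\le CT$. ∎

*Remark 3.3.* The lower bound is false without some growth condition. Suppose that $\psi(r)=r\log r$ and $\phi(r)=r^{1/4}$ for $r\ge R$, where $R\ge2$ and $\psi(R)>B$. Then $\mathcal T_f(d)\ge c\Psi(\sqrt d)\ge c\log\log d$. We show that the mixing time is nevertheless bounded.

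Let $y=m+d^{3/4}$, and let $\tau$ be the time at which $X_t(y)=-R$. By Lemma 2.6, $cd^{1/8}\le\lambda\le Cd^{1/4}$ on $[0,\tau]$. Hence
$$\tau\le\int_R^{Ad}\frac{\mathrm dr}{cd^{1/8}+r\log r}\le C,\qquad\partial_yX_\tau(y)\le\frac{\psi(R)+Cd^{1/4}}{\psi(|y|)}\le Cd^{-3/4}.$$
Since $\psi'$ increases on $[R,\infty)$, the second bound also holds at all points below $y$. Thus $X_\tau(y_{-L})\ge-C$, and Lemma 2.2(b) gives $t_{\rm mix}(\epsilon)\le C$. ◊

### 3.3. Sharp constants

**Theorem 3.4.** *(a) Assume (G2), and assume that $\log\phi(v)/\log v\to\beta\in[0,\infty]$ as $v\to\infty$. Then*
$$t_{\rm mix}(\epsilon)\sim\frac{\max\{1/2,\,1-\beta\}}\kappa\,\log d.$$

*(b) If $f'$ is bounded, then*
$$t_{\rm mix}(\epsilon)\sim\frac{\mathrm{KL}[\rho^*\Vert\rho_0]}{f'(\infty)-f'(0+)}.$$

*Proof.* Write $T=t_{\rm mix}(\epsilon)$.

(a) Fix $0<\kappa_-<\kappa<\kappa_+$. If $\beta\ge1/2$, the lower bound is (3.1). Otherwise take $\beta'\in(\beta,1)$. Lemma 2.6(b) gives
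$$\dot X_t(y_L)\le Cd^{\beta'}-\kappa_+X_t(y_L).$$
Since $y_L\le-cd$ and $X_T(y_L)\ge-C$, we get $e^{\kappa_+T}\ge cd^{1-\beta'}$.

For the upper bound, choose $R\ge2$ with $\psi(R)\ge B+1$ and $\psi'\ge\kappa_-$ on $[R,\infty)$. Let $\tau$ be the time at which $X_t(y_{-L})=-R$. On $[0,\tau]$, the function $Y=e^{\kappa_-t}(-X_t(y_{-L})-R)$ satisfies $0\le Y\le Ad$ and
$$-\dot Y\ge e^{\kappa_-t}(1+\lambda_+).$$
By (2.1), $\partial_yX_t\le e^{-\kappa_-t}$ wherever $X_t\le-R$. Hence $X_t(y_{-L}+Y)\le-R$. So Lemma 2.6(a) applies with $r=Y$ as long as $Y\ge\max(2L\sigma,K\sqrt d)$. It follows that
$$\int_0^\tau e^{\kappa_-t}\,\mathrm dt\le C\sqrt d\,\Bigl(1+\int_1^{\sqrt d}\frac{\mathrm dz}{\phi(z^2)}\Bigr)\le d^{\max\{1/2,1-\beta\}+o(1)}.$$
Lemma 2.2(b) gives $T\le\tau+C$. Finally, let $\kappa_\pm\to\kappa$ and $\beta'\to\beta$.

(b) All speeds are at most $f'(\infty)-f'(0+)$, so Lemma 2.2(a) gives the lower bound.

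For the upper bound, let $\tau$ be the time at which $X_t(m)=-d^{3/4}$, and fix $b>1$. Applying (2.4) to $y_z$ with $z$ large gives $H_b(\tau)\ge1/2$. By (2.5),
$$|m|\ge\bigl(f'(b)+\psi(d^{3/4})\bigr)\tau-\log2.$$
Lemma 2.2(b) gives $T\le\tau+Cd^{3/4}$. Let $d\to\infty$ and then $b\to\infty$. ∎

## 4. Cutoff: Sufficient and Necessary Conditions

We begin with a Gaussian example in which both behaviors are explicit. Let $\rho^*=\mathcal N(0,I)$ and $\rho_0=\mathcal N(\mathbf 1,I)$, so that $\sigma=\sqrt d$.

The KL flow is $\rho_t=\mathcal N(e^{-t}\mathbf 1,I)$. It mixes at time $\frac12\log d+O(1)$, for every $\epsilon$.

For $f=\frac12(x-1)^2$, the flow is $u_t=\dot Su_0/(1+Su_0)$, where $S(t)$ is defined by $\mathbb E\log(1+Su_0)=t$. When $\log S=-y_z$, the ratio $u_t$ is nearly a multiple of the indicator of $\{v_0\ge y_z\}$. This happens at time $\sqrt d\int_z^\infty Q+O(1)$, whose leading term depends on $z$.

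### 4.1. Finite slope at the origin: an integral test

**Theorem 4.1.** *Suppose that $a=-f'(0+)<\infty$. Then*
$$t_{\rm mix}(\epsilon)\asymp\sqrt d\int_1^{\sqrt d}\frac{\mathrm dz}{\phi(z^2)}\qquad\text{for all }\epsilon,$$
$$t_{\rm mix}(\epsilon)-t_{\rm mix}(1-\epsilon)\asymp\sqrt d\qquad\text{for all sufficiently small }\epsilon.$$
*Consequently, cutoff occurs if and only if $I_f=\infty$.*

For example, suppose in addition that $f'(x)\sim(\log x)^\beta$ at infinity. The mixing time has order $d^{1-\beta}$, $\sqrt d\log d$ or $\sqrt d$, according as $\beta<\frac12$, $\beta=\frac12$ or $\beta>\frac12$. Cutoff occurs exactly when $\beta\le\frac12$.

The proof tracks a front moving through the values of $v_0$. Put $R=d^{1/4}$, and let $\tau(z)$ be the time at which $X_t(y_z)=-R$. Since $\psi(R)\to a>B$, this time is well defined and decreases in $z$.

**Lemma 4.2.** *Suppose that $a<\infty$, and fix $z'<z$.*

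*(a) We have $X_{\tau(z)}(y_{z'})=-(z-z')\sigma+o(\sigma)$ and $\int_{\tau(z)}^{\tau(z')}(a+\lambda)=(z-z')\sigma+o(\sigma)$.*

*(b) Uniformly in $t\ge\tau(z)$, we have $\int_{\tau(z)}^t\lambda\le f'(1/p_z)\,(t-\tau(z))+o(\sigma)$.*

*(c) If $\limsup_dp_z<1-\epsilon$, then $t_{\rm mix}(\epsilon)>\tau(z)$ for large $d$. If $\liminf_dp_z>1-\epsilon$, then $t_{\rm mix}(\epsilon)\le\tau(z)+o(\sigma)$.*

*Proof.* (a) By (2.3), $\partial_yX_{\tau(z)}\to1$ uniformly on $(-\infty,y_z]$. This gives the first formula. On $[\tau(z),\tau(z')]$, the speed of $X_t(y_{z'})$ is $\lambda+a+o(1)$, and it is bounded below by a positive constant. The interval therefore has length $O(\sigma)$. Integrating the speed gives the second formula.

(b) Integrate $\lambda=\dot X_t(y_z)+\phi(X_t(y_z))$, and use $X_t(y_z)\le\log(1/p_z)\le C$.

(c) The first claim follows from (2.4). The second follows from Lemma 2.2(b), since $\Psi(R)\le CR=o(\sigma)$. ∎

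*Proof of Theorem 4.1.* We have $w\asymp1$ on $[1,\sqrt d]$ and $w(r)\asymp\phi(r^2/d)$ on $[\sqrt d,d]$. Theorem 3.2 thus gives the order of $t_{\rm mix}$.

At time $t_{\rm mix}(1-\epsilon)$, Lemma 2.2(a) gives $X_t(y_L)\ge-C$, and hence $X_t(y_{-L})\ge-C\sqrt d$. By Lemma 2.2(b),
$$t_{\rm mix}(\epsilon)-t_{\rm mix}(1-\epsilon)\le C\sqrt d.$$

For the reverse bound, take $0<\epsilon<\liminf_dp_3$. Since $p_3\le p_2\le1/4$, Lemma 4.2 gives
$$t_{\rm mix}(\epsilon)-t_{\rm mix}(1-\epsilon)\ge\tau(2)-\tau(3)-o(\sigma)\ge\frac{\sigma}{a+f'(1/p_3)}-o(\sigma)\ge c\sqrt d.$$
Finally, the substitution $x=e^{z^2}$ shows that $\int_1^\infty\mathrm dz/\phi(z^2)=I_f/2$. ∎

### 4.2. Infinite slope at the origin: a diverging mixing time suffices

The next theorem requires none of (G1)–(G3). Its proof does not locate the mixing time.

**Theorem 4.3.** *Suppose that $f'(0+)=-\infty$ and that $x^2f''(x)$ is monotone on some interval $[x_0,\infty)$, with $x_0\ge1$. If $t_{\rm mix}(\epsilon_0)\to\infty$ for some $\epsilon_0$, then cutoff occurs.*

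*Proof.* It suffices to consider $\epsilon<\min(\epsilon_0,\frac12)$. Put $T=t_{\rm mix}(\epsilon)\to\infty$ and $t_1=t_{\rm mix}(1-\epsilon)$. Since $\psi\to\infty$, we have $\Psi(r)=o(r)$. In particular, $T=o(d)$ by Lemma 2.2(b).

**Step 1: Replacing $\lambda$ by a monotone function.** We construct a non-increasing function $\bar\lambda\ge0$, continuous on $(0,\infty)$, with $|\lambda_+-\bar\lambda|\le C$.

If $x^2f''$ is non-increasing on $[x_0,\infty)$, then $f'$ is bounded above, and we take $\bar\lambda=0$.

Otherwise $g(x)=xf'(x)$ is convex on $[x_0,\infty)$, because $\mathrm dg'=x^{-1}\,\mathrm d(x^2f'')$. The function $\bar g=(g-g(x_0))\mathbf 1_{x\ge x_0}$ is then convex. We take
$$\bar\lambda(t)=\mathbb E\bar g(u_t)=\int H_b(t)\,\bar g''(\mathrm db).$$
Since $|g^+-\bar g|\le g(x_0)$, this function is locally integrable and within a constant of $\lambda_+$. It is non-increasing and continuous for $t>0$, by Lemma 2.1 and dominated convergence.

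Let $\bar X$ be the scalar flow with $\bar\lambda$ in place of $\lambda$. By (2.5) and the monotonicity of $\phi$, there is a constant $C_1$ such that
$$|X_t(y)-\bar X_t(y)|\le\int_0^T|\lambda-\bar\lambda|\le C_1T\qquad\text{for all }t\le T\text{ and all }y.\tag{4.1}$$
Set $R=2C_1T$. Then $R\to\infty$ and $R=o(d)$.

**Step 2: Later trajectories are contracted more.** For $y<-R$ and $R\le r\le|y|$, let $s(y,r)$ be the time at which $\bar X_t(y)=-r$. Put $\bar\tau(y)=s(y,R)$. By (2.1) for $\bar X$,
$$j(y):=(\partial_y\bar X_t)(y)\big|_{t=\bar\tau(y)}=\exp\Bigl(-\int_R^{|y|}\frac{\psi'(r)\,\mathrm dr}{\bar\lambda(s(y,r))+\psi(r)}\Bigr).$$
As $y$ increases, the range of integration shrinks and $s(y,r)$ decreases. Since $\bar\lambda$ is non-increasing, $j$ is non-decreasing.

Differentiating the identity $\bar X_{\bar\tau(y)}(y)=-R$ and integrating gives
$$\int_{\bar\tau(y')}^{\bar\tau(y)}\bigl(\bar\lambda+\psi(R)\bigr)\,\mathrm dt=\int_y^{y'}j\qquad\text{for }y<y'<-R.$$
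Fix $M>L$, and note that $y_M<-R$ for large $d$. Let $E$ be the time interval $[\bar\tau(y_M),\bar\tau(y_L)]$. Comparing the integrals of $j$ over $[y_{-L},y_L]$ and $[y_L,y_M]$, we obtain
$$\psi(R)\bigl(\bar\tau(y_{-L})-\bar\tau(y_L)\bigr)\le\frac{2L}{M-L}\int_E\bigl(\bar\lambda+\psi(R)\bigr)\,\mathrm dt.\tag{4.2}$$

**Step 3: Bounding the window.** Lemma 2.2(a) and (4.1) give $\bar X_{t_1}(y_L)\ge-R$. Hence $\bar\tau(y_L)\le t_1$ and $E\subset[0,T]$.

At the left endpoint of $E$, we have $X_t(y_M)\ge-3C_1T$. At all times, $X_t(y_M)$ is bounded above by a constant depending on $M$. Integrating $\lambda=\dot X_t(y_M)+\phi(X_t(y_M))$ over $E$ and using (4.1) gives $\int_E\bar\lambda\le C_MT$. Since $\psi(R)\to\infty$, (4.2) becomes
$$\bar\tau(y_{-L})\le t_1+\Bigl(\frac{2L}{M-L}+o(1)\Bigr)T.$$

If $\bar\tau(y_{-L})<T$, then $X_t(y_{-L})\ge-3C_1T$ at time $t=\bar\tau(y_{-L})$, by (4.1). So in all cases Lemma 2.2(b) gives
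$$T\le\bar\tau(y_{-L})+\Psi(3C_1T)+C=\bar\tau(y_{-L})+o(T).$$
Thus $\limsup_d(T-t_1)/T\le2L/(M-L)$. Letting $M\to\infty$ completes the proof. ∎

## 5. Limit Profile: Convergence to a Conditioned Target

We return to the case of finite $f'(0+)$ and add a central limit assumption. It holds for the product measures of Remark 2.4.

**Theorem 5.1.** *Suppose that $f'(0+)$ is finite and that $(v_0-m)/\sigma$ converges in law under $\rho^*$ to $\mathcal N(0,1)$. For $0<\epsilon<\epsilon'<1$,*
$$\frac{t_{\rm mix}(\epsilon)-t_{\rm mix}(\epsilon')}\sigma\to\int_{z_\epsilon}^{z_{\epsilon'}}\frac{\mathrm dz}{f'(1/Q(z))-f'(0+)}.\tag{5.1}$$
*If $I_f<\infty$, then*
$$\frac{t_{\rm mix}(\epsilon)}\sigma\to\int_{z_\epsilon}^\infty\frac{\mathrm dz}{f'(1/Q(z))-f'(0+)}.\tag{5.2}$$
*Whether or not $I_f$ is finite,*
$$\mathrm{TV}\bigl(\rho_{t_{\rm mix}(\epsilon)},\ \rho^*(\,\cdot\mid v_0\ge m+\sigma z_\epsilon)\bigr)\to0.\tag{5.3}$$

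*Remark 5.2.* The conditioned measures in (5.3) do not depend on $f$. All flows with finite $f'(0+)$ thus follow the same limiting path, and $f$ only sets the speed along it. The path consists of level-set restrictions, of the kind used in nested sampling [15].

For $f''(x)=x^p$ with $p>-1$, the limit in (5.2) equals $(p+1)\int_{z_\epsilon}^\infty Q^{p+1}$. For $p=0$, this agrees with the example in Section 4. ◊

*Proof.* We use the notation of Lemma 4.2. Now $p_z\to Q(z)$ for every $z$.

Fix $z'<z$ and let $\Delta=\tau(z')-\tau(z)$. For $0<b<1/Q(z')$, (2.4) gives $H_b(\tau(z'))\ge c$. Hence $\int_{\tau(z)}^{\tau(z')}\lambda\ge f'(b)\Delta-C$ by (2.5). We combine this with Lemma 4.2(a,b) and let $b\uparrow1/Q(z')$, to obtain
$$\frac{z-z'}{a+f'(1/Q(z))}\le\liminf_d\frac\Delta\sigma\le\limsup_d\frac\Delta\sigma\le\frac{z-z'}{a+f'(1/Q(z'))}.$$
Summing over finer and finer partitions of $[z',z]$ shows that
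$$\frac\Delta\sigma\to\int_{z'}^z\frac{\mathrm ds}{a+f'(1/Q(s))}.$$
Applying Lemma 4.2(c) at $z_\epsilon\pm h$ and letting $h\to0$ gives $t_{\rm mix}(\epsilon)=\tau(z_\epsilon)+o(\sigma)$. This proves (5.1).

For (5.2), it remains to show that $\limsup_d\tau(z)/\sigma\to0$ as $z\to\infty$. Let $z\ge2K\sqrt A$. By Lemma 4.2(a), $X_{\tau(z)}(m)\le-z\sigma/2$ for large $d$. By Lemma 2.6(a), the speed of $X_t(m)$ at depth $x\ge K\sqrt d$ is at least $\frac12\phi(x^2/(K^2d))$. Therefore
$$\tau(z)\le2K\sqrt d\int_{z/(2K\sqrt A)}^\infty\frac{\mathrm ds}{\phi(s^2)}.$$
The integral tends to $0$ as $z\to\infty$, because $I_f<\infty$.

For (5.3), write $z=z_\epsilon$ and $T=t_{\rm mix}(\epsilon)$. Take $b>1/Q(z)$, and then $h>0$ with $b>1/Q(z+h)$. By the first part of the proof, $T-\tau(z+h)\ge c\sigma$. Lemma 4.2(b) then shows that
$$\int_{\tau(z+h)}^T\bigl(f'(b)-\lambda\bigr)\to\infty.$$
Hence $H_b(T)\to0$ by (2.5). Also $T<\tau(z-h)$, so $u_T\le e^{-R}$ on $\{v_0<y_{z-h}\}$. The distance in (5.3) is therefore
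$$\mathbb E\bigl(u_T-p_z^{-1}\mathbf 1_{v_0\ge y_z}\bigr)^+\le H_b(T)+|b-p_z^{-1}|+b\,(p_{z-h}-p_z)+e^{-R}.$$
Let $d\to\infty$, then $h\to0$, and then $b\downarrow1/Q(z)$. ∎

## 6. Conclusion

Fisher-Rao gradient flows of different $f$-divergences all have target-independent rates, but their mixing times range from bounded to linear in the dimension. The integral (1.3) accounts for this range. Cutoff is decided by the slope of $f$ at the origin and an integral test at infinity. In particular, the $\chi^2$ flow has a dimension-free rate and a diverging mixing time, and yet it has no cutoff.

Two questions remain open. We do not know whether the monotonicity assumption in Theorem 4.3 can be removed, or what replaces (1.3) outside (G1)–(G3). Our results also concern the time variable of the exact flow, and their consequences for the cost of particle approximations remain to be studied.

## Appendix A. Proofs for Section 2.3

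*Proof of Lemma 2.5.* Let $\Gamma(s)=\log\mathbb Ee^{sv_0}$. Then $\Gamma\in C^2[0,1]$, $\Gamma(0)=\Gamma(1)=0$, and $\Gamma''\in[d/A,Ad]$. The first claims follow from
$$-m=\int_0^1(1-s)\,\Gamma''(s)\,\mathrm ds,\qquad\mathrm{KL}[\rho_0\Vert\rho^*]=\int_0^1s\,\Gamma''(s)\,\mathrm ds.$$
The upper bound on the tail is Chernoff's inequality with $s=r/(Ad)$.

For the lower bound, we use Cramér's change of measure. Take
$$s=A(r+2\sqrt{Ad})/d\le3A^{3/2}r/d\le1.$$
Under $\rho^{(s)}$, the mean of $v_0-m$ lies in $[sd/A,sAd]$. By Chebyshev's inequality, the event
$$r\le v_0-m\le sAd+2\sqrt{Ad}$$
has $\rho^{(s)}$-probability at least $3/4$. Since $\Gamma(s)\ge sm$, on this event we have
$$\rho^{(s)}/\rho^*\le e^{s(v_0-m)}\le e^{15A^4r^2/d}.$$
Its $\rho^*$-probability is thus at least $\frac34e^{-15A^4r^2/d}\ge e^{-K^2r^2/d}$. ∎

*Proof of the log-concave case of Remark 2.4.* Write $\rho^{(s)}\propto e^{-W}$. Then $I\preceq\nabla^2W\preceq2\ell I$ and $\nabla W(0)=0$. In this proof, all moments are taken under $\rho^{(s)}$.

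Integration by parts gives $\mathbb E[\theta\cdot\nabla W]=d$, so $d/(2\ell)\le\mathbb E|\theta|^2\le d$. Since $\nabla^2W\succeq I$, the Brascamp–Lieb inequality [8] gives $\mathrm{Var}(h)\le\mathbb E|\nabla h|^2$. The gradients of $v_0$ and $\theta\cdot\nabla W$ are bounded by $C|\theta|$, so both functions have variance at most $Cd$.

A second integration by parts gives
$$\mathrm{Cov}(v_0,\theta\cdot\nabla W)=\mathbb E[\theta\cdot\nabla v_0]\le-\ell\,\mathbb E|\theta|^2\le-d/2.$$
The Cauchy–Schwarz inequality now yields $\mathrm{Var}(v_0)\ge cd$. ∎

## Appendix B. Existence of Solutions

Suppose first that $v_0$ is bounded. The vector field
$$u\mapsto-uf'(u)+u\,\mathbb E[uf'(u)]/\mathbb Eu$$
is locally Lipschitz on the functions in $L^\infty$ that are bounded away from $0$, and it preserves $\mathbb Eu$. Since $\lambda$ is an average of $\phi(v_t)$, the essential supremum of $v_t$ cannot increase and its essential infimum cannot decrease. The solution is therefore global.

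Suppose next that $B<\infty$, which means that $xf'(x)$ is bounded below. Truncate $v_0$ at $\pm k$ and normalize. Let $u^k$ be the resulting solutions, and put $\Lambda^k(t)=\int_0^t\lambda^k$. Since $u_0^k\le C(1+u_0)$, Lemma 2.1 shows that the family $\{u_t^k\}_{k,t}$ is uniformly integrable.

The functions $\Lambda^k(t)+Bt$ are non-decreasing. By (2.2), $X_t^k(-1)$ is bounded above uniformly in $t$ and in large $k$. Integrating its equation bounds $\Lambda^k$ above on bounded intervals. By Helly's theorem, a subsequence converges pointwise to some $\Lambda$.

For each $\theta$, the function $h^k=v^k-\Lambda^k$ solves $\dot h=-\phi(h+\Lambda^k)$ and is locally bounded uniformly in $k$. By Gronwall's inequality, it converges to the solution $h$ of the same equation with $\Lambda$ in place of $\Lambda^k$.

Put $u=e^{h+\Lambda}$. By uniform integrability, $u_t$ and its one-sided limits in $t$ all have mean $1$. Since $h$ is continuous in $t$, $\Lambda$ has no jumps. Thus
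$$\mathrm du=u\,\mathrm d\Lambda-uf'(u)\,\mathrm dt.$$
We may take expectations because $uf'(u)\ge-B$. This gives $\Lambda(t)=\int_0^t\mathbb E[u_sf'(u_s)]\,\mathrm ds$, so $\rho^*u_t$ is a solution. ∎

## References

1. P. Caputo, C. Labbé and H. Lacoin, *Cutoff phenomenon in nonlinear recombinations*, arXiv:2402.11396.
2. J. A. Carrillo, Y. Chen, D. Z. Huang, J. Huang and D. Wei, *Fisher-Rao gradient flow: geodesic convexity and functional inequalities*, arXiv:2407.15693.
3. D. Chafaï, M. Fathi and N. Simonov, *On the cutoff phenomenon for fast diffusion and porous medium equations*, arXiv:2503.11770.
4. N. Chopin, F. R. Crucinio and A. Korba, *A connection between tempering and entropic mirror descent*, arXiv:2310.11914.
5. P. Diaconis, *The cutoff phenomenon in finite Markov chains*, Proc. Natl. Acad. Sci. USA 93 (1996), 1659–1664.
6. O. Diekmann, P.-E. Jabin, S. Mischler and B. Perthame, *The dynamics of adaptation: an illuminating example and a Hamilton–Jacobi approach*, Theor. Popul. Biol. 67 (2005), 257–271.
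7. C. Domingo-Enrich and A.-A. Pooladian, *An explicit expansion of the Kullback-Leibler divergence along its Fisher-Rao gradient flow*, Trans. Mach. Learn. Res. (2023).
8. H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976), 366–389.
9. M. Lindsey, J. Weare and A. Zhang, *Ensemble Markov chain Monte Carlo with teleporting walkers*, arXiv:2106.02686.
10. Y. Lu, J. Lu and J. Nolen, *Accelerating Langevin sampling with birth-death*, arXiv:1905.09863.
11. Y. Lu, D. Slepčev and L. Wang, *Birth-death dynamics for sampling: global convergence, approximations and their asymptotics*, arXiv:2211.00450.
12. A. Mielke and J.-J. Zhu, *Hellinger-Kantorovich gradient flows: global exponential decay of entropy functionals*, arXiv:2501.17049.
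13. F. Pedrotti and J. Salez, *The local product condition implies cutoff*, arXiv:2607.05345.
14. J. Salez, *Cutoff for non-negatively curved diffusions*, arXiv:2501.01304.
15. J. Skilling, *Nested sampling for general Bayesian computation*, Bayesian Anal. 1 (2006), 833–859.
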